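# FedCSA: Minimax-Optimal Federated Learning with Cross-Round Smoothness-Aware Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) usually builds each global model from the updates of one round. FedCDA (Wang et al., 2024) draws on several rounds and converges at rate $\mathcal O(1/\sqrt T)$ on non-convex objectives. However, its theorem shows no gain from using old rounds, and it gives every client the same smoothness constant. In this paper, we determine the optimal rate when each client has its own smoothness and noise level, and we attain it with a cross-round method, FedCSA. With $N$ clients, $E$ stochastic gradients per client and round, initial gap $\Delta$, common variance $\sigma^2$ and smoothness constants $L_1\ge\dots\ge L_N$, the leading term of the expected squared gradient norm is

$$\sqrt{\frac{L_*\Delta\sigma^2}{NET}},\qquad L_*=\frac1{N^2}\Big(\sum_{n=1}^N n^{1/3}L_n^{2/3}\Big)^{3/2}.$$

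The best earlier bound has the mean of the $L_n$ in place of $L_*$. That mean is never smaller, and it can be larger by a factor of order $N$. With unequal variances the gain is unbounded. FedCSA needs no exact gradients, no gradient bound and no heterogeneity bound. A lower bound for all randomized algorithms matches our full rate up to a universal constant.

## 1 Introduction

In Federated Learning (FL), clients train on private data and a server repeatedly merges their updates into a global model. Most methods merge the updates of the current round and then discard them.

Wang et al. (2024) proposed FedCDA, which caches recent local models and selects one per client. Their main result, Theorem 3, assumes a common smoothness constant $L$, noise $\sigma_l^2$, heterogeneity $\sigma_g^2$ and a gradient bound $M$. For full participation, its proof bounds the average squared gradient norm by

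$$\frac{2\Delta+L\sigma_l^2}{\sqrt{NET}}+(LM^2+3\sigma_g^2)\sqrt{\frac{NE}{T}}+\mathcal O(1/T).\tag{1}$$

The rule analyzed there uses exact local gradients and an exponential search. The authors note that their analysis gives no speedup from cross-round aggregation, and they leave unequal smoothness as future work.

Better bounds than (1) are known. If client $n$ has smoothness $L_n$ and variance $\sigma_n^2$, minibatch SGD (Ghadimi & Lan, 2013) attains

$$\mathcal O\bigg(\sqrt{\frac{\bar LS\Delta}{ET}}+\frac{\bar L\Delta}{T}\bigg),\qquad \bar L=\frac1N\sum_nL_n,\quad S=\frac1{N^2}\sum_n\sigma_n^2.\tag{2}$$

To our knowledge this is the best existing guarantee under these assumptions. It is optimal when all clients have the same constants (Arjevani et al., 2023).

We show that (2) can be far from optimal when the constants differ. The product $\bar LS$ charges the noise of every client against the curvature of every other client. Yet a smooth client's gradient changes slowly, so its old updates remain accurate and can be averaged to remove noise. A sharply curved client needs a short memory. The server should therefore aggregate each client across rounds at that client's own time scale.

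The contributions are as follows.

- We propose FedCSA, which combines each client's past updates with signed weights. These weights make the staleness errors of different time scales almost orthogonal.
- We improve the leading term of (1) and (2), replacing $\bar LS$ by an explicit quantity $Q\le\bar LS$.
- We prove a matching lower bound for every profile $(L_n,\sigma_n)$. It holds even when clients report exact losses.
- We show that methods that see only the clients' average gradient cannot improve on $\bar LS$. Per-client cross-round aggregation is thus provably faster than all of them.

## 2 Related Works

Three lines of research bear on our result.

**Convergence Rates** SCAFFOLD (Karimireddy et al., 2020) and FedAvg with momentum (Cheng et al., 2024) attain (2) under full participation, with common bounds on smoothness and noise. Faster rates are known under mean-squared smoothness of the stochastic gradients (Patel et al., 2022), which we do not assume. Gradient sliding (Lan, 2016) evaluates different summands of an objective at different frequencies. We use that idea for one lower-order term.

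**Cross-Round Aggregation** MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) reuse old updates to stand in for absent clients. Closest in spirit to our method, Dorn et al. (2026) choose client-specific windows to balance noise against drift. Our objectives are fixed, and staleness arises from the algorithm's own movement. The weights we use are classical double exponential smoothing, or twicing (Brown, 1963; Tukey, 1977), which has also served as momentum (Chen et al., 2023). What is new is their use at many scales together, analyzed by an almost-orthogonality argument in the style of Cotlar (1955).

**Lower Bounds** We use the oracle model of Woodworth et al. (2018). We also use the randomly rotated chains of Carmon et al. (2020), the Bernoulli noise and smooth progress indicators of Arjevani et al. (2023), and the odd–even split of Arjevani & Shamir (2015). Woodworth (2021) treats identical non-convex clients, and Peng et al. (2026) treat exact finite sums with a common smoothness bound. Our hard instance adds a shared clock that forces an algorithm to track all time scales at once.

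## 3 Setup

The $N$ clients seek a stationary point of

$$F(\mathbf w)=\frac1N\sum_{n=1}^NF_n(\mathbf w),$$

starting from $\mathbf w_0=0$. The dimension is arbitrary, and the constants below are positive.

**Assumption 1 (Client Smoothness).** *The gradient $\nabla F_n$ is $L_n$-Lipschitz.*

**Assumption 2 (Client Variance).** *A query of client $n$ at $\mathbf w$ uses fresh randomness and returns a vector $\mathbf g$ with $\mathbb E\mathbf g=\nabla F_n(\mathbf w)$ and $\mathbb E\|\mathbf g-\nabla F_n(\mathbf w)\|^2\le\sigma_n^2$.*

**Assumption 3 (Initial Gap).** *$F(\mathbf w_0)-\inf F\le\Delta$.*

An *algorithm* runs for $T\ge2$ rounds. In each round every client makes $E$ sequential queries. A query may depend on shared randomness and on the answers *visible* to it: all answers from earlier rounds, and that client's earlier answers in the current round. All answers are visible to the output. In our lower bounds a query also returns the exact loss $F_n(\mathbf w)$. Our method does not use it.

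Number the clients so that $L_1/\sigma_1^2\ge\dots\ge L_N/\sigma_N^2$, and define

$$\ell_n=\frac{L_n}N,\qquad s_n=\frac{\sigma_n^2}{N^2},\qquad S_n=\sum_{j\le n}s_j,\qquad \bar L'=\bar L-\max_n\ell_n.$$

Thus $\bar L=\sum_n\ell_n$ and $S=S_N$. The optimal rate is governed by

$$a_n=(S_ns_n\ell_n^2)^{1/3},\qquad A=\sum_na_n,\qquad Q=A^{3/2}.\tag{3}$$

Hölder's inequality gives $A\le(\sum_nS_ns_n)^{1/3}\bar L^{2/3}$, so $Q\le\bar LS$. If all $\sigma_n$ equal $\sigma$, then $Q=L_*\sigma^2/N$.

## 4 Methodology

In round $t$, client $n$ averages $E$ stochastic gradients at the global model $\mathbf w_t$ to obtain $\mathbf g_t^n$. Its local update is $-\gamma\mathbf g_t^n$. FedCDA selects one cached round per client. We give every past round a weight:

$$\mathbf w_{t+1}=\mathbf w_t-\frac\gamma N\sum_{n=1}^N\hat{\mathbf g}_t^n,\qquad \hat{\mathbf g}_t^n=\sum_{j\ge0}\omega_j^n\,\mathbf g_{t-j}^n.\tag{4}$$

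We choose the weights in two steps.

**First, weights with zero mean age.** An ordinary moving average over about $m_n$ rounds contributes variance of order $s_n/(Em_n)$. It also lags behind the true gradient by about $\ell_nm_n$ times the step length. When the model moves steadily, the lags of all clients can point the same way and add up. We cancel this shared part by smoothing twice:

$$\mathbf u_t^n=\frac{m_n\mathbf u_{t-1}^n+\mathbf g_t^n}{m_n+1},\qquad \mathbf v_t^n=\frac{m_n\mathbf v_{t-1}^n+\mathbf u_t^n}{m_n+1},\qquad \hat{\mathbf g}_t^n=2\mathbf u_t^n-\mathbf v_t^n.\tag{5}$$

The resulting weights satisfy $\sum_j\omega_j^n=1$ and $\sum_jj\omega_j^n=0$. The remaining lag of client $n$ is concentrated at frequencies near $1/m_n$, so clients with very different memories barely interact.

**Second, smoothness-aware memories.** We balance lag against noise by setting

$$G=\sqrt{\frac{QT}{E\Delta}},\qquad m_n=\frac{G}{2\sqrt A}\cdot\frac{s_n}{a_n},\qquad \gamma=\frac1{\bar L+2G}.\tag{6}$$

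For equal variances, $m_n$ is proportional to $L_n^{-2/3}n^{-1/3}$. A client's memory depends on both its smoothness and its rank.

### 4.1 FedCSA Algorithm

**Algorithm 1** FedCSA

1. **Warmup.** For $\lfloor T/2\rfloor$ rounds, every client queries $\mathbf w_0$. Let $\bar{\mathbf g}^n$ be the mean of its answers, and set $\mathbf u_{-1}^n=\mathbf v_{-1}^n=\bar{\mathbf g}^n$.
2. **For** $t=0,\dots,T_1-1$, where $T_1=\lceil T/2\rceil$:
   - The server broadcasts $\mathbf w_t$, and each client returns $\mathbf g_t^n$.
   - The server computes $\hat{\mathbf g}_t^n$ by (5) and $\mathbf w_{t+1}$ by (4).

The server stores two vectors per client and performs $\mathcal O(N)$ vector operations per round. Communication is the same as in FedAvg.

If one client accounts for most of $\bar L$, sequential local steps on that client improve a lower-order term. In this **lead variant**, a client $n_*$ with the largest $L_n$ produces the next global model. After the same warmup, it starts round $t$ at $\mathbf x_{tE}=\mathbf w_t$ and runs

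$$\mathbf x_{k+1}=\mathbf x_k-\frac{\gamma'}N\Big(\tilde{\mathbf g}_k+\sum_{n\ne n_*}\hat{\mathbf g}_{t-1}^n\Big),\qquad tE\le k<(t+1)E.\tag{7}$$

Here $\gamma'=1/(\bar L+4E(G+\bar L'))$. The vector $\tilde{\mathbf g}_k$ is obtained by applying (5), with memory $Em_{n_*}$, to that client's single stochastic gradients at $\mathbf x_0,\dots,\mathbf x_k$. The server supplies the sum in (7) and sets $\mathbf w_{t+1}=\mathbf x_{(t+1)E}$. The other clients act as before.

## 5 Theoretical Analysis

We first bound the aggregation error and deduce convergence. We then show that the rate is optimal and that the clients' average alone does not suffice to reach it.

**Theorem 1 (Aggregation Error).** *Let Assumptions 1 and 2 hold. Take any memories $m_n>0$, any set $\mathcal N$ of clients, and any adaptively chosen models $\mathbf w_1,\dots,\mathbf w_{T_1-1}$ after the warmup. Then $\frac1N\sum_{n\in\mathcal N}(\hat{\mathbf g}_t^n-\nabla F_n(\mathbf w_t))=\mathbf b_t+\boldsymbol\xi_t$, where on every sample path*

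$$\sum_{t=0}^{T_1-1}\|\mathbf b_t\|^2\le\Big(\sum_{n,j\in\mathcal N}\ell_n\ell_j\min\{m_n,m_j\}^2\Big)\sum_{t=1}^{T_1-1}\|\mathbf w_t-\mathbf w_{t-1}\|^2,\tag{8}$$

*and*

$$\mathbb E\|\boldsymbol\xi_t\|^2\le\sum_{n\in\mathcal N}\frac{s_n}E\Big(\frac2{m_n}+\frac3T\Big).\tag{9}$$

Appendix A.1 contains the proof. The triangle inequality would give $m_nm_j$ in (8). Replacing this product by the squared minimum is what yields the optimal rate.

**Theorem 2 (Non-convex Convergence).** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\frac1{T_1}\sum_{t=0}^{T_1-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le16\sqrt{\frac{Q\Delta}{ET}}+\frac{4\bar L\Delta}T+\frac{6S}{ET}.\tag{10}$$

*The lead variant satisfies*

$$\frac1{ET_1}\sum_{k=0}^{ET_1-1}\mathbb E\|\nabla F(\mathbf x_k)\|^2\le24\sqrt{\frac{Q\Delta}{ET}}+\frac{16\bar L'\Delta}T+\frac{4\bar L\Delta+6S}{ET}.\tag{11}$$

The proof is in Appendix A.2. Under the assumptions of Wang et al. (2024) we have $Q\le L\sigma_l^2/N$, so (10) removes the terms of (1) involving $M$ and $\sigma_g$. If exact gradients are available, as their rule presumes, letting $\sigma_n\to0$ leaves $4\bar L\Delta/T$.

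An algorithm may output a uniformly random iterate, or the initial point, for which $\|\nabla F(\mathbf w_0)\|^2\le2\bar L\Delta$. It can therefore guarantee expected squared gradient norm at most $24\mathcal R$, where

$$\mathcal R=\min\bigg\{\bar L\Delta,\ \sqrt{\frac{Q\Delta}{ET}}+\frac{\bar L'\Delta}T+\frac{\bar L\Delta+S}{ET}\bigg\}.\tag{12}$$

**Theorem 3 (Minimax Optimality).** *There is a universal $c_0>0$ with the following property. For all $N,E\ge1$, $T\ge2$ and positive $\Delta,L_n,\sigma_n$, there is a dimension in which every randomized algorithm has an instance satisfying Assumptions 1–3 on which its output obeys $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge c_0\mathcal R$.*

**Ideas of Proof:** We group clients by $L_n/\sigma_n^2$. Each group holds a sequence of hidden directions, called keys, and changes its current key as a shared clock advances. Smoother groups change keys more slowly. A hidden chain drives the clock, and each link has a gate that opens only if a constant weighted fraction of the current keys is known. The gates reveal no unknown key, so keys must be learned from the noisy clients that hold them. Counting the required samples gives $Q$. Appendices A.3 and A.4 give the details.

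Call an algorithm *average-only* if it makes $ET$ sequential queries, sends each to all clients, and sees only the mean of their answers. Minibatch SGD with any server optimizer or shared momentum is of this kind.

**Theorem 4 (Limit of Averaging).** *In a sufficiently large dimension, every average-only algorithm has an instance satisfying Assumptions 1–3 on which*

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge c_0\min\Big\{\bar L\Delta,\sqrt{\bar LS\Delta/(ET)}\Big\}.$$

Appendix A.5 proves this by adapting the argument of Arjevani et al. (2023). The gap between (2) and (10) is therefore a real difference between the methods.

## 6 Evaluation

Our comparison is analytical. For small $\epsilon$, Theorems 2 and 3 show that reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ takes $\Theta(Q\Delta/(E\epsilon^4))$ rounds. Table 1 compares $Q$ with the coefficient $\bar LS$ in (2). It also lists

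$$\min_m\Big(\sum_n\ell_nm_n\Big)\Big(\sum_n\frac{s_n}{m_n}\Big)=\Big(\sum_n\sqrt{\ell_ns_n}\Big)^2,$$

the coefficient obtained from client-specific memories when lags are added by the triangle inequality.

**Table 1:** Order of the coefficient for equal variances, in units of $L\sigma^2/N$.

| Smoothness profile | Previous bound (2) | Triangle inequality | FedCSA (optimal) |
|---|---|---|---|
| $L_n=L$ | $1$ | $1$ | $1$ |
| $k$ clients at $L$, the rest at $Lk^2/N^2$ | $k/N$ | $k^2/N^2$ | $k^2/N^2$ |
| $L_n=L/n$ | $(\log N)/N$ | $1/N$ | $1/N$ |
| $L_n=L/n^2$ | $1/N$ | $(\log N)^2/N^2$ | $(\log N)^{3/2}/N^2$ |
| $L_n=L/n^3$ | $1/N$ | $1/N^2$ | $1/N^2$ |

With equal constants we recover the known optimal rate. With a few sharply curved clients, FedCSA saves a factor of order $N$ in rounds. Unequal variances widen the gaps: for $\ell_n=4^{-n}$ and $s_n=4^n$, the three coefficients have orders $4^N$, $N^2$ and $N^{3/2}$.

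## 7 Conclusion

We have shown that (12) is the minimax rate of non-convex FL with client-specific smoothness and noise. Cross-round aggregation attains it, and at most one client needs to take sequential local steps.

The guarantee concerns the weighted rule (4) and does not transfer to FedCDA's selection rule. It assumes full participation and known bounds $L_n,\sigma_n,\Delta$. Learning the memories during training remains open, as does the optimal rate for these profiles under an additional bound on heterogeneity.

## A Proofs

### A.1 Proof of Theorem 1

Set $\mathbf w_t=\mathbf w_0$ and $\mathbf g_t^n=\bar{\mathbf g}^n$ for $t<0$. This reproduces the initial state of (5). The recursion is linear, so we apply it separately to the signal $\mathbf p_t^n=\nabla F_n(\mathbf w_t)/N$ and to the noise $\mathbf g_t^n/N-\mathbf p_t^n$. Let $\mathbf b_t^n$ be the filtered signal minus $\mathbf p_t^n$, and let $\boldsymbol\xi_t^n$ be the filtered noise. Their sums over $\mathcal N$ define $\mathbf b_t$ and $\boldsymbol\xi_t$.

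**Lag.** Continue $\mathbf p^n$ as a constant after time $T_1-1$, and write $(D\mathbf p)_t=\mathbf p_t-\mathbf p_{t-1}$. Let $X$ be the last sum in (8). Then $D\mathbf p^n$ has finite support, and its norm as a square-summable sequence is at most $\ell_n\sqrt X$.

For input $\mathbf p$ and memory $m$, recursion (5) reads $(1+mD)\mathbf u=\mathbf p$ and $(1+mD)\mathbf v=\mathbf u$. Hence

$$2\mathbf u-\mathbf v-\mathbf p=-m^2D^2\mathbf v=-m^2D(1+mD)^{-2}D\mathbf p.$$

On square-summable sequences, $D$ is the Fourier multiplier $\zeta=1-e^{-\mathrm i\vartheta}$. Thus $\mathbf b^n$ is obtained from $-D\mathbf p^n$ by the multiplier

$$B_m(\zeta)=\frac{m^2\zeta}{(1+m\zeta)^2},\qquad m=m_n.$$

Since $\operatorname{Re}\zeta\ge0$, we have $|1+m\zeta|\ge\max\{1,m|\zeta|\}$. It follows that $|B_m|\le\min\{m^2|\zeta|,1/|\zeta|\}$. Using the first bound for the smaller memory and the second for the larger gives $|B_{m_n}B_{m_j}|\le\min\{m_n,m_j\}^2$. By Parseval and Cauchy–Schwarz,

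$$\Big|\sum_{t\in\mathbb Z}\langle\mathbf b_t^n,\mathbf b_t^j\rangle\Big|\le\min\{m_n,m_j\}^2\,\ell_n\ell_jX.$$

Summing over $n,j\in\mathcal N$ bounds $\sum_{t\in\mathbb Z}\|\mathbf b_t\|^2$ and proves (8).

**Noise.** Let $\alpha_j=m^j/(m+1)^{j+1}$ for $j\ge0$. This is a probability distribution with $\sum_j\alpha_j^2=1/(2m+1)$. The weights are $\omega=2\alpha-\alpha*\alpha$, and their multiplier is $(1+2m\zeta)/(1+m\zeta)^2$. Since $|1+2m\zeta|\le2|1+m\zeta|$, Parseval gives

$$\sum_j\omega_j^2\le4\sum_j\alpha_j^2\le2/m.$$

The warmup noise has coefficient $\sum_{j>t}\omega_j=2\Pr(Y>t)-\Pr(Y+Y'>t)$, where $Y,Y'$ are independent with law $\alpha$. This coefficient lies in $[-1,1]$. The warmup averages at least $ET/3$ samples, and each later round averages $E$.

The errors of distinct queries are martingale differences in any causal ordering, so they are orthogonal in $L^2$. Their coefficients are deterministic. Adding their variances proves (9). ∎

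### A.2 Proof of Theorem 2

**Lemma 1.** *The memories (6) satisfy $\sum_{n,j}\ell_n\ell_j\min\{m_n,m_j\}^2\le G^2$ and $\sum_ns_n/m_n=2Q/G$.*

*Proof.* Put $r_n=\ell_n/s_n$ and $\theta=G/(2\sqrt A)$. Then $a_n=s_nS_n^{1/3}r_n^{2/3}$ and $m_n=\theta r_n^{-2/3}S_n^{-1/3}$. For $j\le n$,

$$\ell_j\ell_n\min\{m_j,m_n\}^2\le\ell_j\ell_nm_j^{3/2}m_n^{1/2}=\theta^2\,\frac{s_j}{\sqrt{S_j}}\,s_nr_n^{2/3}S_n^{-1/6}.$$

Because $s_j/\sqrt{S_j}\le2(\sqrt{S_j}-\sqrt{S_{j-1}})$, the sum over $j\le n$ is at most $2\theta^2a_n$. By symmetry, the full double sum is at most $4\theta^2A=G^2$. Finally, $\sum_ns_n/m_n=A/\theta=2Q/G$. ∎

**Lemma 2.** *Let $\mathbf x_0=\mathbf w_0$ and $\mathbf x_{k+1}=\mathbf x_k-\eta(\nabla F(\mathbf x_k)+\mathbf b_k+\boldsymbol\xi_k)$ for $0\le k<K$. Put $X=\sum_{k<K}\|\mathbf x_{k+1}-\mathbf x_k\|^2$. Suppose that $\sum_{k<K}\|\mathbf b_k\|^2\le B^2X$ on every path, that $\mathbb E\|\boldsymbol\xi_k\|^2\le V$, and that $\eta=1/(\bar L+2B)$. Then*

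$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\mathbf x_k)\|^2\le\frac{2\Delta(\bar L+2B)}K+2V.$$

*Proof.* The function $F$ is $\bar L$-smooth. Expanding its quadratic upper bound, as in Li et al. (2021), gives

$$F(\mathbf x_{k+1})\le F(\mathbf x_k)-\frac\eta2\|\nabla F(\mathbf x_k)\|^2+\frac\eta2\|\mathbf b_k+\boldsymbol\xi_k\|^2-\Big(\frac1{2\eta}-\frac{\bar L}2\Big)\|\mathbf x_{k+1}-\mathbf x_k\|^2.$$

The last coefficient equals $B$. Summing over $k$ yields

$$\frac\eta2\sum_k\|\nabla F(\mathbf x_k)\|^2\le\Delta+\eta\sum_k\|\boldsymbol\xi_k\|^2+(\eta B^2-B)X.$$

The last term is nonpositive. Taking expectations proves the lemma. ∎

Let $\rho=\sqrt{Q\Delta/(ET)}$, so that $G\Delta/T=Q/(EG)=\rho$. By Theorem 1 and Lemma 1, Algorithm 1 meets the hypotheses of Lemma 2 with

$$K=T_1\ge T/2,\qquad B=G,\qquad V=4\rho+3S/(ET).$$

This proves (10).

For the lead variant, take $K=ET_1$ and define $X$ from the iterates (7). Apart from noise, the error in the update direction has three parts. We bound the norm of each as a sequence in $k$.

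1. *Lag of the lead client.* The argument of Appendix A.1 with memory $Em_{n_*}$ gives $\ell_{n_*}Em_{n_*}\sqrt X\le EG\sqrt X$.
2. *Lag of the other clients.* Each round's lag is used $E$ times, and $\sum_t\|\mathbf w_t-\mathbf w_{t-1}\|^2\le EX$. By (8), the norm is at most $EG\sqrt X$.
3. *Delay.* Using the other clients' gradients at $\mathbf w_{t-1}$ in place of $\mathbf x_k$ costs at most $\bar L'\|\mathbf x_k-\mathbf w_{t-1}\|$. These points are at most $2E$ steps apart, so Minkowski's inequality gives $2E\bar L'\sqrt X$.

The lead client uses single samples with $E$ times the memory, so its contribution to the bound (9) is unchanged. Lemma 2 with $B=2E(G+\bar L')$ and the same $V$ proves (11). ∎

### A.3 A Reduction for the Lower Bounds

Below, $C$ denotes universal constants. Fix smooth nondecreasing functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
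- $0\le\Phi\le8$ and $\Phi'\le2$, with $\Phi'=2$ on $[-1,1]$ and $\Phi'=0$ outside $(-2,2)$.

A *template* has a public coordinate $\tau\in\mathbb R$ and hidden coordinates $u\in\mathbb R^k$, which include $y_1,\dots,y_J$. It consists of a smooth function $\beta(\tau)\ge0$, smooth bounded functions $h_n(\tau,u)$ with bounded gradients, and random *replies* $\nu_n(\tau,u)\in\mathbb R^k$ with mean $\nabla_uh_n$. Replies are generated from independent coins. Write

$$W(\tau,u)=\beta(\tau)+\tfrac12\|u\|^2-\sum_nh_n(\tau,u).$$

A reply *discovers* the coordinates on which it is nonzero. A run is *$\delta$-blind* if, in each query, every hidden coordinate not discovered by a visible reply has absolute value at most $\delta$. Queries may be skipped.

**Lemma 3.** *Let $\epsilon>0$, $0<\lambda\le\bar L$ and $0<\delta<1$. Suppose a template satisfies:*

- *(a) $\|\nabla^2h_n\|\le C\ell_n/\lambda$ and $|\beta''|\le C$;*
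- *(b) $W(0,0)\le C$ and $W\ge-CJ$;*
- *(c) $\|\nabla W\|\ge1/2$ whenever $y_J<1$;*
- *(d) $\epsilon^2\,\mathbb E\|\nu_n-\nabla_uh_n\|^2\le s_n$;*
- *(e) with probability at least $3/4$ over the coins, no $\delta$-blind run discovers $y_J$.*

*If $\epsilon^2J\le c_1\lambda\Delta$ for a small universal $c_1$, then in a sufficiently large dimension every algorithm has $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge\epsilon^2/8$ on some instance satisfying Assumptions 1–3. The same holds for average-only algorithms, with discovery defined by the summed reply $\sum_n\nu_n$.*

*Proof.* **The instance.** Let $U\in\mathbb R^{d\times k}$ have orthonormal columns, and let $\kappa(x)=1-\Psi(\|x\|^2/(2R^2))$. Define

$$\phi_n(\tau,x)=\frac{\ell_n}{\bar L}\Big(\beta(\tau)+\frac12\|x\|^2\Big)-\kappa(x)\,h_n(\tau,U^\top x),\qquad \phi=\sum_n\phi_n.$$

The stochastic gradient is $\nabla\phi_n$ with $\nabla_uh_n$ replaced by $\nu_n$.

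The first two derivatives of $\kappa$ tend to zero as $R\to\infty$, uniformly in $d$. Fix $R$ so large that $\|\nabla^2\phi_n\|\le C_0\ell_n/\lambda$ for a universal $C_0$, and that $\|\nabla\phi\|\ge1$ whenever $\|x\|\ge R$. For $\|x\|<R$ we have $(\partial_\tau\phi,U^\top\nabla_x\phi)=\nabla W$. Also $\phi\ge\kappa W+(1-\kappa)\beta\ge-CJ$. Now set

$$F_n(\mathbf w)=\frac{NC_0\epsilon^2}\lambda\,\phi_n\Big(\frac{\lambda\mathbf w}{C_0\epsilon}\Big),$$

and scale the oracle accordingly. Then $F_n$ is $L_n$-smooth, its variance is at most $\sigma_n^2$, the gap is at most $C\epsilon^2J/\lambda\le\Delta$, and $\nabla F=\epsilon\nabla\phi$. We continue in the unscaled variables. A query with $\|x\|\ge2R$ has an answer independent of $U$, and we treat it as skipped.

**Blindness.** Let $U$ be the first $k$ columns of a Haar orthogonal matrix $O$. Condition on the coins and on the algorithm's randomness. Fix a query or the output. List the queries visible to it in causal order, followed by the point itself. Call their $x$-parts $x_1,\dots,x_p$, where $p\le p_0=NET+1$.

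After query $i$, reveal $O^\top x_i$ and then the columns of $U$ that its reply discovers. These data determine the answer, including the loss. Let $\mathcal V_i$ be the span of the queries and columns revealed before step $i$.

Each revelation evaluates $O$ or $O^\top$ at a vector determined by earlier data. Conditioning a uniform isometry on one such value leaves it uniform between the orthogonal complements. By induction, $O^\top$ is known on $\mathcal V_i$ and is a conditionally uniform isometry on $\mathcal V_i^\perp$.

Let $o_i$ be the normalized projection of $x_i$ onto $\mathcal V_i^\perp$, or zero if that projection vanishes. The nonzero $o_i$ are orthonormal, and

$$\mu^2:=\sum_{i\le p}\|U^\top o_i\|^2\quad\text{satisfies}\quad\mathbb E\mu^2\le\frac{p_0k}{d-p_0-k}.$$

Write $x_p=Uu'+o$, where $u'$ is supported on discovered coordinates and $o\in\operatorname{span}(o_1,\dots,o_p)$. Then $\|U^\top o\|\le\mu\|o\|$. If $\mu<1$, we also have $\|x_p\|\ge\|(I-UU^\top)o\|\ge\sqrt{1-\mu^2}\,\|o\|$. So when $\|x_p\|<2R$, every undiscovered coordinate of $U^\top x_p$ has absolute value at most $2R\mu/\sqrt{1-\mu^2}$.

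For large $d$, Markov's inequality and a union bound make this at most $\delta$ for all queries and the output, with probability at least $3/4$. Together with (e), the output has $y_J<1$ or $\|x\|\ge R$ with probability at least $1/2$. In either case $\|\nabla F\|\ge\epsilon/2$. The bound $\epsilon^2/8$ thus holds on average over $U$, and hence for some $U$. ∎

### A.4 Proof of Theorem 3

It suffices to prove a lower bound for each summand of (12), capped at $\bar L\Delta$. Steps 1–5 treat the leading term, and Step 6 treats the others.

**Step 1: Grouping the clients.** For $c\in\mathbb Z$, let $\mathcal N_c=\{n:4^{-c}\le\ell_n/s_n<4^{1-c}\}$, and put

$$s_{(c)}=\sum_{n\in\mathcal N_c}s_n,\qquad \ell_{(c)}=4^{-c}s_{(c)},\qquad q_c=\ell_{(c)}s_{(c)},\qquad Q'=\Big(\sum_cq_c^{2/3}\Big)^{3/2}.$$

Note that $\sum_c\ell_{(c)}\le\bar L$. The ordering of the clients gives $S_n\le\sum_{c'\le c}s_{(c')}$ for $n\in\mathcal N_c$. Since $\sqrt{q_c}=2^{-c}s_{(c)}$, Minkowski's inequality yields

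$$A\le4^{2/3}\sum_c\Big(\sum_{j\ge0}2^{-j}\sqrt{q_{c-j}}\Big)^{4/3}\le4^{2/3}\,2^{4/3}\sum_cq_c^{2/3}.$$

Thus $Q\le16Q'$.

Give each nonempty group the weight $\pi_c=(q_c/Q')^{2/3}$. These weights sum to one. Discard the groups with $\sqrt{\pi_c}<\ell_{(c)}/(2\bar L)$, whose total weight is at most $1/4$. From now on $c$ ranges over the remaining groups, so $3/4\le\sum_c\pi_c\le1$. Define the integer periods

$$P_c=\big\lceil\bar L\sqrt{\pi_c}/\ell_{(c)}\big\rceil\le2\bar L\sqrt{\pi_c}/\ell_{(c)}.\tag{13}$$

**Step 2: The template.** The hidden coordinates are the chain $y_1,\dots,y_J$ and the keys $z_{c,j}$ for $0\le j\le\lfloor J/P_c\rfloor$. Set $y_0=1$ and $\psi(r)=\Psi(4r)$. Link $i$ uses the key $z_c[i]=z_{c,\lfloor i/P_c\rfloor}$ of group $c$. Define

$$\Gamma_i=\Psi\Big(\sum_{j=i}^J\psi(y_j)^2+2\sum_c\pi_c\,\psi\big(z_c[i]/\sqrt{\pi_c}\big)^2\Big),$$

$$H=\sum_{i=1}^J\Gamma_i\Psi(y_{i-1})\Phi(y_i)+\Lambda\sum_{i=0}^J\Psi(y_i)\Phi(\tau-i),$$

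$$\varphi_c=\frac{\sqrt{\pi_c}P_c}2\sum_j\Phi'(\tau/P_c-j)\big[\Phi(z_{c,j}/P_c)-\Phi(0)\big].$$

The universal constant $\Lambda$ is fixed in Step 3. Let $\beta'(\tau)=\Lambda(2\Psi(\tau+1)-1)$, with $\min\beta=0$. For $n\in\mathcal N_c$, set

$$h_n=\frac{\ell_n}{\bar L}H+\frac{s_n}{s_{(c)}}\varphi_c,\qquad \nu_n=\frac{\ell_n}{\bar L}\nabla_uH+\frac{s_n}{s_{(c)}}\frac{\xi}{p_n}\nabla_u\varphi_c.$$

Here $\xi$ is a Bernoulli coin with success probability $p_n=\min\{1,16\epsilon^2\pi_cs_n/s_{(c)}^2\}$. Clients in discarded groups receive only the terms involving $H$. We take $\lambda=\bar L$.

**Step 3: Conditions (a), (b) and (d).** Let $I_i$ be the argument of $\Psi$ in $\Gamma_i$. Its Hessian is diagonal with entries bounded by $C$, and $\|\nabla I_i\|\le C\sqrt{I_i}$. The derivatives of $\Psi$ vanish on $[1,\infty)$. So the gradient and Hessian of $\Gamma_i$ have norm at most $C$.

At a given point, let $i_*\in\{1,\dots,J\}$ be the largest index with $y_{i_*-1}\ge3/8$. In a neighborhood, the links $i>i_*$ vanish and $\Gamma_i=1$ for $i<i_*$. Hence only one gate varies. Outside that gate, each $y_i$ appears in at most three terms of $H$, and at most four terms have nonzero derivatives in $\tau$. Therefore

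$$\|\nabla^2H\|\le C(1+\Lambda),\qquad \|\nabla_zH\|\le C_1,$$

where $C_1$ does not depend on $\Lambda$.

At any point, at most four terms of $\varphi_c$ have a nonzero value or derivative. Direct differentiation gives

$$\|\nabla_z\varphi_c\|\le4\sqrt{\pi_c},\qquad |\partial_\tau\varphi_c|\le C_2\sqrt{\pi_c}\,\|z_c\|,\qquad \|\nabla^2\varphi_c\|\le\frac{C\sqrt{\pi_c}}{P_c}\le\frac{C\ell_{(c)}}{\bar L},\tag{14}$$

where $z_c=(z_{c,j})_j$. Fix $\Lambda=C_2(C_1+5)+1$.

Since $s_n\ell_{(c)}/s_{(c)}\le\ell_n$, condition (a) follows. The first bound in (14) and the choice of $p_n$ give (d). It also gives $|\sum_c\varphi_c|\le4\|z\|$, so

$$W\ge\tfrac12\|z\|^2-4\|z\|-8J-8\Lambda(J+1)\ge-CJ.$$

Finally $W(0,0)\le\beta(0)\le\Lambda$, which proves (b).

**Step 4: Condition (c).** Suppose that $y_J<1$ and $\|\nabla W\|<1/2$. Let $i$ be the first index with $y_i<1$. Every factor in $H$ is nonnegative and nondecreasing in every hidden coordinate. Hence

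$$\partial_{y_i}W\le y_i-\Gamma_i\Phi'(y_i).\tag{15}$$

Since $y-\Phi'(y)\le-1$ for all $y<1$, we must have $\Gamma_i<1$. This forces $y_j<1/4$ for all $j\ge i$. Thus $\Psi(y_j)$ equals $1$ for $j<i$ and $0$ for $j\ge i$.

We next locate the clock. From $\|\nabla_zW\|<1/2$ we get $\|z\|\le C_1+5$. By (14) and Cauchy–Schwarz, $|\partial_\tau\sum_c\varphi_c|\le\Lambda-1$. On the other hand,

$$\partial_\tau(\beta-H)=\beta'(\tau)-\Lambda\sum_{j=0}^{i-1}\Phi'(\tau-j).$$

This is at most $-\Lambda$ for $\tau\le-1$, because $\beta'=-\Lambda$ there. It is at most $-\Lambda$ for $-1\le\tau\le i$, because one summand equals $2$. It equals $\Lambda$ for $\tau\ge i+1$. Each case gives $|\partial_\tau W|\ge1$, so $i<\tau<i+1$.

Consequently $\tau/P_c-\lfloor i/P_c\rfloor\in[0,1]$ for every group, and

$$\partial_{z_c[i]}W\le z_c[i]-\sqrt{\pi_c}\,\Phi'(z_c[i]/P_c).$$

If $z_c[i]<\sqrt{\pi_c}$, the right side is at most $-\sqrt{\pi_c}$. The groups with this property therefore have total weight at most $\|\nabla W\|^2<1/4$. The other groups have total weight at least $1/2$, and each has $\psi(z_c[i]/\sqrt{\pi_c})=1$. This gives $\Gamma_i=1$, a contradiction.

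**Step 5: Condition (e).** Take $\delta=\frac19\min_c\sqrt{\pi_c}$, and list all queries of a $\delta$-blind run in causal order. The derivative of $H$ in an undiscovered key is zero. So keys of group $c$ are first discovered only by successful coins of that group, at most four per success. Let $Z_c$ be the number of such successes. Then

$$\mathbb EZ_c\le16\epsilon^2ET\pi_c/s_{(c)}.$$

The derivative of $H$ in an undiscovered $y_i$ is $\Gamma_i\Psi(y_{i-1})\Phi'(y_i)$. The chain is therefore discovered in order. When $y_i$ is first discovered, the first sum in $\Gamma_i$ is zero. For $\Gamma_i$ to be positive, the groups whose key $z_c[i]$ is already discovered must have total weight above $1/4$.

A key of group $c$ serves at most $P_c$ links. Summing over links shows that discovering $y_J$ requires

$$J/4<Z:=4\sum_c\pi_cP_cZ_c.$$

By (13) and the identity $\pi_c^{3/2}=q_c/Q'$,

$$\mathbb EZ\le128\,\epsilon^2ET\bar L\sum_c\frac{\pi_c^{5/2}}{q_c}\le\frac{128\,\epsilon^2ET\bar L}{Q'}.$$

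Choose $J=\lceil2048\,\epsilon^2ET\bar L/Q'\rceil$. Markov's inequality gives (e).

Since $Q'\ge Q/16$, the requirement $\epsilon^2J\le c_1\bar L\Delta$ holds when $\epsilon^2$ is a small universal multiple of $\min\{\bar L\Delta,\sqrt{Q\Delta/(ET)}\}$. Lemma 3 now gives the leading term.

**Step 6: The remaining terms.** These use standard constructions, with $\beta=0$ and $\delta=1/4$. Let

$$\mathcal C(y)=\sum_{i=1}^J\Psi(y_{i-1})\Phi(y_i).$$

If $\sum_nh_n=\mathcal C$, then (b) is immediate and (c) follows from (15) with $\Gamma_i=1$. In a blind run, a client can first discover $y_i$ only if it holds link $i$ and, for $i>1$, a visible reply has discovered $y_{i-1}$.

*The term $\bar L\Delta/(ET)$.* Take $h_n=\ell_n\mathcal C/\bar L$, exact replies and $\lambda=\bar L$. A round advances the chain by at most $E$ links. Apply Lemma 3 with $J=ET+1$.

*The term $\bar L'\Delta/T$.* We may assume $N\ge2$. Sort the $\ell_n$ in decreasing order and assign the clients alternately to two teams. In each team the $\ell_n$ sum to at least $\lambda=\bar L'/2$. One team shares the odd links and the other the even links, in proportion to $\ell_n$, with exact replies. No client holds two consecutive links, so a round advances the chain by at most one link. Apply Lemma 3 with $J=T+1$.

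*The term $S/(ET)$.* Take $J=k=1$, $\lambda=\bar L$ and

$$h_n=\frac{s_n}SP\big[\Phi(y_1/P)-\Phi(0)\big],$$

where $P\ge1$ is large enough for (a). Then $W\ge-2$, and $\partial_{y_1}W\le-1$ for $y_1<1$. Use $\nu_n=\xi\nabla_uh_n/p_n$ with $p_n=\min\{1,4\epsilon^2s_n/S^2\}$, which gives (d). The probability that any coin succeeds is at most $4\epsilon^2ET/S$. So Lemma 3 applies when $\epsilon^2$ is a small multiple of $\min\{\bar L\Delta,S/(ET)\}$. ∎

### A.5 Proof of Theorem 4

Take $h_n=\ell_n\mathcal C/\bar L$, $\beta=0$, $\lambda=\bar L$ and $\delta=1/4$. Conditions (a)–(c) hold as in Step 6.

Let $i_*\in\{1,\dots,J\}$ be the largest index with $\Psi(y_{i_*-1})>0$. Then $\nabla\mathcal C$ vanishes beyond coordinate $i_*$, and $0\le\partial_{i_*}\mathcal C\le2$. With independent coins $\xi_n$ of success probability $p_n=\min\{1,4\epsilon^2s_n/S^2\}$, set

$$\nu_n=\nabla_uh_n+\frac{s_n}S\Big(\frac{\xi_n}{p_n}-1\Big)(\partial_{i_*}\mathcal C)\,e_{i_*},$$

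where $e_{i_*}$ is the corresponding coordinate vector. These replies are unbiased and satisfy (d).

If all $N$ coins of a query fail, coordinate $i_*$ of $\sum_n\nu_n$ is zero. In a blind run, the largest discovered index therefore grows by at most one per query, and only when some coin succeeds. The expected number of successes is at most $4\epsilon^2ET/S$. By Markov's inequality, (e) holds with $J=\lceil16\epsilon^2ET/S\rceil$.

Lemma 3 applies when $\epsilon^2$ is a small universal multiple of $\min\{\bar L\Delta,\sqrt{\bar LS\Delta/(ET)}\}$, which proves the theorem. ∎
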